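# ON THE NUMBER OF EVALUATIONS NEEDED FOR THE FINITE SOLUTION OF REGULAR NONLINEAR INEQUALITIES

Claude

*Autonomous unpublished manuscript*

## Abstract

We give an accelerated Newton-type algorithm for solving $m$ nonconvex inequalities exactly. It uses only values and first derivatives, and needs no problem constants. Suppose that, near the iterates, the gradients of the violated constraints are positively linearly independent with modulus $\mu$, and that this remains true of the largest constraints down to the level $-\sigma$. If three derivatives are bounded there, the algorithm stops after $O(\mu^{-7/4}+\log\log(1/\sigma))$ evaluations. With four bounded derivatives, $7/4$ becomes $5/3$. The bounds are independent of the dimension and grow with $m$ at most like $(\log m)^{1/3}$. Their order in $\mu$ and $\sigma$ is optimal among deterministic first-order methods in unrestricted dimension.

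## 1. Introduction

Design specifications often take the form

$$g^j(x)\le 0,\quad j=1,2,\ldots,m. \tag{1.1}$$

A design which narrowly misses them is still rejected, and each evaluation of $g$ may call for a simulation. One therefore wants an exact solution after few evaluations.

Polak and Mayne [1] showed that Newton's method, applied to a sequence of tightened systems, solves (1.1) finitely. They assume that $g$ is $C^3$, that the gradients of the violated and active constraints are positively linearly independent, that a Slater point exists, and that the iterates are bounded. Further finite termination theorems were obtained in [2], for convex inequalities in [3], and, locally, for approximately convex ones in [4].

To count evaluations, let $\Delta$ bound the initial violation, let $L$ bound the second derivatives, and let $\mu$ be the modulus of independence. Gauss–Newton methods [5,6] reduce the violation by an amount of order $\mu^2/L$ per step, which leads to counts of order $\Delta L\mu^{-2}$. Corresponding lower bounds for equations with a Lipschitz Jacobian are given in [7].

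More is known about finding an $\epsilon$-stationary point of one smooth function. Up to logarithms, $\epsilon^{-7/4}$ gradients suffice when the second derivative is Lipschitz, and $\epsilon^{-5/3}$ when the third is [8]; see [9–11] for refinements. Zhou [12] proved these exponents sharp, and [13] treats randomized methods. However, $\max_j g^j$ is not smooth, and a smooth penalty deteriorates as the violation tends to zero. If $G$ bounds the gradients, direct use of the $7/4$ estimate on a penalty gives a bound of order $(G/\mu)^{7/4}$ for every halving of the violation.

This leaves open whether a system can be solved exactly at the cost of a single inequality. We show that, to leading order, it can. Under the hypotheses of [1], with boundedness required of all points that our algorithm accepts, the count is at most

$$C\Delta L^{1/2}M^{1/4}\mu^{-7/4}+C'(\log 2m)^{1/3}\mu^{-5/3}+C\log\log(1/\sigma). \tag{1.2}$$

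Here $M$ bounds the third derivatives and $\sigma$ is the depth to which regularity extends into the feasible set. The constant $C$ is absolute, and $C'$ depends only on $\Delta,G,L$. Theorem 2.2 also covers every order of smoothness in $(2,4]$, and independence of the nearly maximal constraints alone. Section 3 shows that no deterministic first-order method can improve the first or last term in unrestricted dimension.

Our scheme runs short bursts of an accelerated gradient method on a $p$-norm penalty, in a frozen Gauss–Newton metric. The exponents are those of [8,12]. The main new estimate is Lemma 2.2: in this metric the penalty retains a slope of order $\mu/\sqrt L$, while the curvature caused by the penalty affects only the middle term of (1.2).

## 2. The Algorithm

Let $g:\mathbb R^n\to\mathbb R^m$ and $\psi(x)\triangleq\max_j g^j(x)$. An *evaluation* returns $g$ and its Jacobian at one point. Arithmetic is exact, and work which needs no evaluation is not counted. For $\gamma\in[0,1]$, let

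$$I_\gamma(x)\triangleq\{j\mid g^j(x)\ge\min\{\psi(x),\gamma\psi(x)\}\},\qquad \mu_\gamma(x)\triangleq\operatorname{dist}\Big(0,\underset{j\in I_\gamma(x)}{\operatorname{co}}\nabla g^j(x)\Big). \tag{2.1}$$

If $\mu_\gamma(x)\ge\mu>0$, normalizing the shortest vector of this hull gives a unit vector $v$ with

$$\langle\nabla g^j(x),v\rangle\ge\mu\quad\text{for all } j\in I_\gamma(x). \tag{2.2}$$

The condition in [1] is that $\mu_0(x)>0$ whenever $\psi(x)\ge0$. For finite termination we need less.

**Assumption 2.1.** The function $g$ is $C^1$, and $\mu_1(x)>0$ whenever $\psi(x)\ge 0$. □

The count needs a quantitative version. It refers to the starting point $z_0$ and a set $X\subset\mathbb R^n$.

**Assumption 2.2.** There are $s\in(2,4]$, $\gamma\in[0,1)$, $\mu\in(0,1]$, $\sigma\in(0,1/16]$ and $\Delta,G,L,M>0$ such that $\psi(z_0)\le\Delta$ and the following hold, with $s'=\lceil s\rceil-1$.

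(i) Each $g^j$ is $C^{s'}$. On $X$ we have $\|\nabla g^j\|\le G$, $\|\nabla^2g^j\|\le L$ and, if $s>3$, $\|D^3g^j\|\le G$. For every segment $[x,y]\subset X$,
$$\|D^{s'}g^j(x)-D^{s'}g^j(y)\|\le M\|x-y\|^{s-s'}.$$

(ii) $\mu_\gamma(x)\ge\mu$ for all $x\in X$ with $\psi(x)>-\sigma$. □

When $X$ is compact, Assumption 2.1 implies (ii) for some $\gamma,\mu,\sigma$. Otherwise there would be $x_i\in X$ with $\psi(x_i)>-1/i$ and $\mu_{1-1/i}(x_i)<1/i$. Along a subsequence, $x_i\to\bar x$ and the index set is constant, hence contained in $I_1(\bar x)$. This gives $\psi(\bar x)\ge0$ and $\mu_1(\bar x)=0$. In the same way, the hypotheses of [1] imply Assumption 2.2 on any compact $X$, with $s=3$ and $\gamma=0$.

Below, $c$, $C$ and the constants in $O(\cdot)$ are positive and absolute, while $C'$ depends only on $\Delta,G,L$.

We begin with a subprocedure for one function $\varphi$ with $\varphi(0)=0$. It combines the use of failed convexity inequalities, due to [8], with momentum coefficients of the kind developed in [14,15] for making gradients small.

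**Algorithm 2.1.**

*Parameters:* an integer $K\ge2$, and $R>0$.

*Data:* $\varphi$.

*Step 0:* Set $\alpha=K^{-2}$, $f(w)=\varphi(w)+\frac\alpha2\|w\|^2$ and $y_0=d_0=0$. For $1\le i\le K$ define
$$\lambda_K=2,\qquad \lambda_{i-1}=1+(\lambda_i^2-\lambda_i+1)^{1/2},\qquad \beta_i=(\lambda_i-1)/\lambda_{i-1}.$$

*Step 1:* For $i=1,\ldots,K$, set
$$w_i=y_{i-1}+\beta_id_{i-1},\quad h_i=\nabla f(w_i),\quad y_i=w_i-\frac{h_i}{\max\{1,\|h_i\|/R\}},\quad d_i=y_i-y_{i-1}.$$

*Step 2:* For each $i$ and each $u\in\{y_{i-1},y_K\}$ with $u\ne w_i$, form the two points $w_i\pm R(u-w_i)/\|u-w_i\|$. Among all these points and $y_1,\ldots,y_K$, return one at which $\varphi$ is least. □

The procedure uses at most $6K$ evaluations.

**Theorem 2.1:** There is an absolute constant $C_0$ with the following property. Suppose that $\varphi$ is $C^2$ and that, on $W=\{w\mid\|w\|\le2R\}$:

a) along every segment, parametrized by arc length, the second derivative of $\varphi$ is at most $1/2$ in absolute value and is within $\alpha/4$ of an affine function;

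b) $\|\nabla\varphi\|\ge C_0\alpha R$.

Then Algorithm 2.1 returns a point at which $\varphi\le-E$, where $E=\alpha R^2/32$.

**Proof:** Suppose that $\varphi>-E$ at every point compared in Step 2. We first show that, if $u\in\{y_{i-1},y_K\}$, $\varphi(u)\le0$ and $\|u\|,\|w_i\|\le R/4$, then

$$f(u)\ge f(w_i)+\langle h_i,u-w_i\rangle. \tag{2.3}$$

If this fails, then $l=\|u-w_i\|\in(0,R/2]$, and $P(\xi)=\varphi(w_i+\xi(u-w_i)/l)$ has divided difference $P[0,0,l]<-\alpha/2$. By a), on $[-R,R]$ the function $P$ is a cubic plus a function whose second divided differences are at most $\alpha/8$ in absolute value. A second divided difference of a cubic depends only on the sum of its nodes. Hence $P[-R,l,R]<-\alpha/4$. The linear interpolant of $P$ at $\pm R$ therefore takes at $l$ the value

$$P(l)+(R^2-l^2)P[-R,l,R]<-\tfrac3{16}\alpha R^2<-E.$$

So one of $P(\pm R)$ is below $-E$, a contradiction. This proves (2.3).

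The recursion in Step 0 gives

$$\tfrac12\le\lambda_{i-1}-\lambda_i\le\tfrac12+\frac{3}{8\lambda_i-4}, \tag{2.4}$$

so that $0<\beta_i<1$. We next prove by induction that

$$f(y_i)+\tfrac12\|d_i\|^2\le0. \tag{2.5}$$

This is clear for $i=0$. Since $f(y_i)>-E$, (2.5) implies $\|d_i\|\le\sqrt{2E}=R/(4K)$. Thus, if (2.5) holds for all indices below $i$, then $\|y_{i-1}\|,\|w_i\|\le R/4$, and (2.3) holds with $u=y_{i-1}$. In particular $f(w_i)\le R\|h_i\|/4$. The curvature of $f$ on $W$ is at most $1$, so $\|h_i\|>R$ would give

$$f(y_i)\le f(w_i)-R\|h_i\|+R^2/2<-R^2/4<-E.$$

Hence $y_i=w_i-h_i$, $h_i=\beta_id_{i-1}-d_i$ and $f(y_i)\le f(w_i)-\frac12\|h_i\|^2$. With (2.3), this yields

$$f(y_i)-f(y_{i-1})\le\tfrac12\beta_i^2\|d_{i-1}\|^2-\tfrac12\|d_i\|^2, \tag{2.6}$$

which completes the induction. We may now use (2.3) with $u=y_K$ as well, to obtain

$$f(y_i)-f(y_K)\le\langle h_i,y_i-y_K\rangle+\tfrac12\|h_i\|^2. \tag{2.7}$$

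Put $a_{K+1}=1$, $a_i=(1-1/\lambda_i)a_{i+1}$ and $b_i=a_{i+1}-a_i$. The definitions give

$$a_K=b_K=\tfrac12,\qquad b_i\beta_i=b_{i-1},\qquad a_{i+2}\beta_{i+1}^2=a_i-b_i\quad(i<K).$$

The second identity implies $\sum_{l<i}b_lh_l=-b_{i-1}d_{i-1}$. Consequently $\sum_i b_i\langle h_i,y_i-y_K\rangle=\sum_i b_i\beta_i\langle d_{i-1},d_i\rangle$, which cancels the cross terms of $\frac12\sum_i b_i\|h_i\|^2$.

Now sum (2.6) with weights $a_i$ for $i\le K$, and (2.7) with weights $b_i$ for $i<K$. Adding $\frac12b_K\|h_K\|^2$ to both sides, we find

$$a_1f(y_K)+\tfrac14\|h_K\|^2\le\tfrac12\sum_{i=1}^K\Big[a_{i+1}\beta_i^2\|d_{i-1}\|^2-(a_i-b_i)\|d_i\|^2\Big]=0.$$

Thus $\|h_K\|^2\le4a_1E$. By (2.4), $2+l/2\le\lambda_{K-l}\le2+l/2+\log(l+1)$. Hence $\sum_{i=1}^K1/\lambda_i\ge2\log K-C$, and so $a_1\le C\alpha$. It follows that

$$\|\nabla\varphi(w_K)\|\le\|h_K\|+\alpha R/4\le C\alpha R.$$

This contradicts b) when $C_0$ is large enough. □

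The main algorithm uses two maps. The first is the familiar Newton step with a length restriction (compare [2,5]): $\mathcal N(x,r)\triangleq x+v$, where $v$ is the least-norm solution of

$$\min_{\|v\|\le r}\ \max_j\ \{g^j(x)+\langle\nabla g^j(x),v\rangle\}. \tag{2.8}$$

For the second, let $p\ge p_0\triangleq\max\{8,4\log_2m\}$ and $\Phi_p(x)\triangleq\|g(x)_+\|_p$. Then $\psi_+\le\Phi_p\le2\psi_+$, and $\Phi_p$ is nonincreasing in $p$. Given $\ell>0$ and $x$ with $\psi(x)>0$, put

$$a=\Phi_p(x),\qquad\tau=a/p,\qquad u_j=g^j(x)_+/a,\qquad\omega_j=(u_j+1/p)^{p-4},$$

$$H=\ell I+\frac{16}{\tau}\sum_j\omega_j\nabla g^j(x)\nabla g^j(x)^T,\qquad F(y)=\tau\,\big(\Phi_p(y)/a\big)^p. \tag{2.9}$$

We define $\mathcal A(x;p,\ell,K,R)\triangleq x+H^{-1/2}\hat w$, where $\hat w$ is the point returned by Algorithm 2.1 for $\varphi(w)=F(x+H^{-1/2}w)-\tau$.

Suitable parameters depend on constants which we do not know. We do know how much decrease is wanted, however. We can therefore set a budget $B$ and discard a choice of parameters as soon as it falls behind the rate which that budget demands. Let $D_B$ be the set of integer powers of $2$ in $[B^{-4},B^4]$.

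**Algorithm 2.2.**

*Data:* $z_0\in\mathbb R^n$.

*Step 0:* Set $k=0$.

*Step 1:* Set $t=\psi(z_k)$. If $t\le0$, stop.

*Step 2:* If $\psi(\mathcal N(z_k,t^{3/4}))\le t/2$, set $x=\mathcal N(z_k,t^{3/4})$ and go to Step 6. Else set $B=1$.

*Step 3:* Set $x=z_k$. For each $r\in D_B$ in turn, keep replacing $x$ by $x'=\mathcal N(x,r)$ as long as $\psi(x')\le\psi(x)-t/B$. Go to Step 6 as soon as $\psi(x)\le t/2$.

*Step 4:* Set $x=z_k$. Take in turn, with $p$ nondecreasing, each $(p,\ell,K,R)\in D_B^4$ with $p\ge p_0$ and $2\le K\le\sqrt B$. For each, keep replacing $x$ by $x'=\mathcal A(x;p,\ell,K,R)$ as long as $\Phi_p(x')\le\Phi_p(x)-Kt/B$. Go to Step 6 as soon as $\psi(x)\le t/2$.

*Step 5:* Double $B$ and go to Step 3.

*Step 6:* Set $z_{k+1}=x$, increase $k$ by one, and go to Step 1. □

We call $z_0$ and the values taken by $x$ the *accepted points*, and the work done for one value of $k$ a *stage*. If $\psi(z_0)\le\Delta$, every accepted point satisfies $\psi\le2\Delta$.

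**Lemma 2.1:** Suppose that $g$ is $C^1$, that Assumption 2.2(ii) holds, and that $X$ contains the closed ball of radius $r$ about $x$. If on this ball each $g^j$ is within $\eta$ of its linearization at $x$, then

$$\psi(\mathcal N(x,r))\le\max\{-\sigma,\psi(x)-\mu r\}+2\eta. \tag{2.10}$$

**Proof:** For $0<\mu'<\mu$, let $y$ minimize $\psi(y)+\mu'\|y-x\|$ over the ball. If $y$ were interior and $\psi(y)>-\sigma$, then (2.2) would supply a descent direction. Hence $\psi(y)\le\max\{-\sigma,\psi(x)-\mu'r\}$. Use $y-x$ as a competitor in (2.8), and let $\mu'\to\mu$. □

**Lemma 2.2:** There is an absolute constant $c_0\in(0,1)$ with the following property. Suppose that Assumption 2.2 holds, that $X$ contains the closed unit ball about $x$, and that $0<\Phi_p(x)\le2\Delta$. Let $K\ge2$ be an integer, and put

$$A=G+\Delta+\sqrt{L\Delta}+G\Delta/L,\qquad\delta=m\Big(\frac{3+\gamma}4\Big)^{p-4},\qquad r=K^2\mu/L.$$

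Suppose also that

$$p\ge\max\Big\{p_0,\frac4{1-\gamma}\Big\},\qquad\delta\le\min\Big\{\frac12,\frac{L\tau}{G^2}\Big\},\qquad\delta\le\frac{c_0\mu}G\ \text{ if }\gamma>0, \tag{2.11}$$

$$Mr^{s-1}\le c_0\mu,\qquad A^2Lr^3\le c_0\mu\tau^2, \tag{2.12}$$

$$1000L\le\ell\le2000L,\qquad \frac{c_0}2\le\frac{R\sqrt L}{K^2\mu}\le c_0. \tag{2.13}$$

Then $\Phi_p(\mathcal A(x;p,\ell,K,R))\le\Phi_p(x)-c_0^2K^2\mu^2/(128L)$.

**Proof:** We verify the hypotheses of Theorem 2.1. The unnamed constants in this proof do not depend on $c_0$.

Put $\varepsilon=Ar/\tau$ and $\eta=Mr^{s-2}$. Since $\alpha=\mu/(Lr)$, (2.12) says that $\varepsilon^2\le c_0\alpha$ and $\eta\le c_0\alpha L$. In particular $\varepsilon\le1$. As $\tau\le\Delta$, the definition of $A$ gives

$$r\le1,\qquad Gr\le\varepsilon\tau,\qquad Lr^2\le\varepsilon^2\tau,\qquad Gr\le\varepsilon L. \tag{2.14}$$

By (2.13), for $w\in W$ the point $y=x+H^{-1/2}w$ satisfies $\|y-x\|\le r$. Hence $y\in X$ and $|g^j(y)-g^j(x)|\le\tau$.

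Since $\sum_j u_j^p=1$, the inequalities of Hölder and Minkowski give

$$1\le\sum_j\omega_j\le m^{4/p}(1+m^{1/p}/p)^{p-4}\le15.$$

Write $F=\sum_j\chi(g^j)$, where $\chi(\xi)=\tau(\xi_+/a)^p$. For $\xi\le g^j(x)+\tau$ we have $\xi_+/a\le u_j+1/p\le9/8$, and so

$$0\le\chi^{(i)}(\xi)\le2\omega_j\tau^{1-i},\qquad i=1,\ldots,4. \tag{2.15}$$

*Hypothesis a).* A segment of $W$ corresponds to a segment $\bar y+\xi v$ with midpoint $\bar y$ and $\|v\|=1$, on which $|\xi|\le r$. Put $\Gamma=\langle v,Hv\rangle\ge1000L$ and $q_j(\xi)=g^j(\bar y+\xi v)$. The second derivative of $\varphi$ with respect to arc length is $Q/\Gamma$, where

$$Q=\sum_j\big[\chi''(q_j)(q_j')^2+\chi'(q_j)q_j''\big].$$

By (2.9) and (2.14),

$$\sum_j\omega_j(q_j')^2\le2\sum_j\omega_j\langle\nabla g^j(x),v\rangle^2+30L^2r^2\le\frac{\tau\Gamma}8+30L\tau\le\frac{\tau\Gamma}6. \tag{2.16}$$

Hence $|Q|\le\Gamma/3+30L\le\Gamma/2$.

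To approximate $Q$ by an affine function, fix $j$, omit it from the notation, and put $b=|q'(0)|\le G$. Taylor's theorem, (2.14) and (2.15) give the following bounds, up to absolute factors.

| Function $U$ | Bound on $\lvert U(0)\rvert$ | Bound on $\lvert U(\xi)-U(0)\rvert$ | Distance from an affine function |
|---|---|---|---|
| $\chi^{(i)}(q)$, $i=1,2$ | $\omega\tau^{1-i}$ | $\omega\tau^{1-i}\varepsilon$ | $\omega\tau^{1-i}\varepsilon^2$ |
| $q''$ | $L$ | $\varepsilon L+\eta$ | $\eta$ |
| $(q')^2$ | $b^2$ | $bLr+L^2r^2$ | $\tau(\varepsilon^2L+\eta)$ |

In the first row the affine function has slope $\chi^{(i+1)}(q(0))q'(0)$, and the remainder is $O(\omega\tau^{-i}Lr^2+\omega\tau^{-1-i}G^2r^2)$. In the second it has slope $0$ if $s\le3$, and slope $q'''(0)$ otherwise. In the third it has slope $2q'(0)q''(0)$, and the remainder is $O(Gr(\varepsilon L+\eta)+L^2r^2)$.

Apply to both products in $Q$ the identity

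$$UV=U(0)V+V(0)U-U(0)V(0)+(U-U(0))(V-V(0)),$$

and use $\varepsilon bLr\le\varepsilon^2b^2+L^2r^2$. This shows that the $j$th summand is within $O(\omega[\varepsilon^2b^2/\tau+\varepsilon^2L+\eta])$ of an affine function. Summing and using (2.16), we find that $Q/\Gamma$ is within $O(\varepsilon^2+\eta/L)=O(c_0\alpha)$ of an affine function. Thus a) holds for small $c_0$.

*Hypothesis b).* Fix $w\in W$ and the corresponding $y$. Let $J=\{j\mid u_j\ge(1+\gamma)/2\}$. By (2.11), $\sum_{j\notin J}\omega_j\le\delta$, and hence $\sum_{j\in J}\omega_j\ge1/2$. For $j\in J$ we have $g^j(y)>0$ and

$$g^j(y)\ge a(u_j-1/p)\ge\gamma a(1+1/p)\ge\gamma\psi(y).$$

Thus $\psi(y)>0$ and $J\subset I_\gamma(y)$. Moreover, for $j\in J$,

$$\chi'(g^j(y))\ge(u_j-1/p)^{p-1}\ge\Big(\frac38\Big)^3\Big(\frac{p-2}{p+2}\Big)^{p-4}\omega_j\ge c\,\omega_j.$$

Take $v$ from (2.2) at $y$, and put $S=\sum_{j\in J}\omega_j\langle\nabla g^j(y),v\rangle\ge\mu/2$. Consider the contribution of the indices outside $J$ to $\langle\nabla F(y),v\rangle$. If $\gamma=0$ it is nonnegative, since $\chi'(g^j(y))=0$ for $j\notin I_0(y)$. If $\gamma>0$ it is at least $-2\delta G\ge-2c_0\mu$. In either case $\langle\nabla F(y),v\rangle\ge cS$ for small $c_0$.

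On the other hand, $G/\tau\le1/r\le L/\mu$, so (2.11) and (2.14) give

$$\langle v,Hv\rangle\le\ell+\frac{32}\tau\big(GS+\delta G^2+15L^2r^2\big)\le\frac{CLS}\mu.$$

Therefore

$$\|\nabla\varphi(w)\|\ge\frac{\langle\nabla F(y),v\rangle}{\langle v,Hv\rangle^{1/2}}\ge c\Big(\frac{S\mu}L\Big)^{1/2}\ge\frac{c\mu}{\sqrt L}.$$

Since $\alpha R\le c_0\mu/\sqrt L$, b) holds for small $c_0$.

Theorem 2.1 now shows that $F$ decreases by at least $R^2/(32K^2)\ge c_0^2K^2\mu^2/(128L)$. By concavity of the $p$th root, $\Phi_p(y)-a\le F(y)-\tau$ for every $y$. The lemma follows. □

To state the main result, let

$$\kappa=\frac32+\frac1{2s-2},\qquad\Lambda=\begin{cases}\log 2m,&\gamma=0,\\[2pt] \dfrac1{1-\gamma}\log\dfrac{2m}{(1-\gamma)\mu},&\gamma>0.\end{cases}$$

Thus $\kappa=7/4$ for $s=3$, and $\kappa=5/3$ for $s=4$.

**Theorem 2.2:** a) If Assumption 2.1 holds and the accepted points are bounded, then Algorithm 2.2 stops, after finitely many evaluations, at a solution of (1.1).

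b) Suppose that Assumption 2.2 holds on a set $X$ which contains the closed unit ball about every accepted point. Then Algorithm 2.2 stops at a solution of (1.1) after at most

$$C\Delta L^{1/2}M^{1/(2s-2)}\mu^{-\kappa}+C'\Lambda^{1/3}\mu^{-5/3}+C\log\log(1/\sigma) \tag{2.17}$$

evaluations. The set $X_\Delta$ of points within distance $1$ of $\{x\mid\psi(x)\le2\Delta\}$ always contains these balls, and it need not be bounded.

**Proof:** We first show that one pass through Steps 3 and 4 costs $O(B)$ evaluations. Step 3 accepts at most $B/2+1$ points and rejects at most $|D_B|$. In Step 4, $\Phi_p(x)$ starts at no more than $2t$, never increases, and is nonnegative. Hence the values of $K$ in the accepted calls sum to at most $2B$. The rejected calls cost $O(|D_B|^3\sqrt B)=O(B)$. As $B$ is doubled each time, a stage which ends with budget $B$ costs $O(B)$ in all.

a) Let $X$ be a compact set containing the unit balls about the accepted points. As noted above, Assumption 2.2(ii) holds on $X$. By Lemma 2.1 and uniform continuity of the gradients, there is a power of two $r_0\le\min\{1,\sigma/\mu\}$ such that

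$$\psi(\mathcal N(x,r))\le\psi(x)-\mu r/2$$

for all $r\le r_0$ and all infeasible accepted $x$. Hence every stage ends, at the latest when $r_0\in D_B$ and $B\ge2t/(\mu r_0)$. Each stage at least halves $t$. Once $t^{3/4}\le r_0$ and $t^{1/4}\le\mu/2$, Step 2 produces a feasible point.

b) Let $t_*=(\mu/(2+2L))^4$. Consider first a stage with $t>t_*$. Let $p$ be the least power of two not below $C'\Lambda\log(2\Delta/t)$. At every point where $\mathcal A$ is called with this $p$, we have $\tau\ge t/(2p)$. Also

$$\delta\le p\delta\le mp\,e^{-(1-\gamma)p/8}\le\frac{16m}{1-\gamma}\,e^{-(1-\gamma)p/16}.$$

Hence (2.11) holds if $C'$ is large enough. Define

$$\rho=\min\Big\{\Big(\frac{c_0\mu}M\Big)^{1/(s-1)},\Big(\frac{c_0\mu t^2}{4A^2Lp^2}\Big)^{1/3}\Big\},\qquad B_t=tL^{1/2}\mu^{-3/2}\rho^{-1/2}.$$

We claim that the stage ends no later than the first pass with

$$B\ge CB_t+C'/\mu+p^{1/4}. \tag{2.18}$$

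Suppose first that $\rho\ge4\mu/L$. Let $K\ge2$ be the largest power of two with $K^2\mu/L\le\rho$, so that (2.12) holds. Choose powers of two $\ell,R$ satisfying (2.13). Since $\rho\le C'$, we have $K^2\le C'/\mu$ and $\mu/C'\le R\le C'$. Thus (2.18) puts $(p,\ell,K,R)$ on the list of Step 4. Moreover $K\ge\frac12(\rho L/\mu)^{1/2}$, so the decrease in Lemma 2.2 is at least $Kt/B$. This choice of parameters is never rejected, and the stage ends.

Suppose instead that $\rho<4\mu/L$, so that $B_t\ge tL/(2\mu^2)$. Let $r$ be the largest power of two not exceeding $\min\{1,\mu/(2L),t/(2\mu)\}$. Lemma 2.1, with $2\eta=Lr^2$, gives a decrease of at least $\mu r/2$ whenever $\psi(x)>t/2$. Now $r\ge\mu^3/C'$ and $2t/(\mu r)\le CB_t+C'/\mu$. Thus $r\in D_B$, and Step 3 never rejects it. This proves the claim.

By the definition of $\rho$,

$$B_t\le CtL^{1/2}M^{1/(2s-2)}\mu^{-\kappa}+C(tL)^{2/3}(Ap)^{1/3}\mu^{-5/3}.$$

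In stage $k$ we have $t=t_k\le2^{-k}\Delta$. Hence

$$\sum_k t_k\le2\Delta,\qquad\sum_k t_k^{2/3}\log^{1/3}(2\Delta/t_k)\le C\Delta^{2/3}.$$

There are at most $C'\log(2/\mu)$ stages with $t>t_*$, and in each of them $p\le C'\Lambda\log(2/\mu)$. Summing (2.18), we see that the first two terms of (2.17) cover all these stages.

Finally, let $t\le t_*\le1/16$ and $r=t^{3/4}$. Then $t-\mu r+Lr^2<0$ and $Lr^2\le t^{5/4}\le t/2$. By Lemma 2.1,

$$\psi(\mathcal N(z_k,r))\le\max\{0,t^{5/4}-\sigma\}.$$

Every remaining stage therefore ends in Step 2, and after $O(\log\log(1/\sigma))$ of them the iterate is feasible. □

## 3. A Lower Bound

By a *deterministic method* we mean any rule which, in each dimension, selects the next point of evaluation from the preceding answers. It may know all the constants in Assumption 2.2.

Our construction uses the potential and the rotation argument of [16], and a variant of the block chain of [12]. Those papers bound the gradient at the points a method can reach. Assumption 2.2 requires a bound at the other infeasible points too, and Lemma 3.1 supplies it.

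Define $U$ by $U(1)=0$ and $U'(\xi)=\xi^2(\xi-1)/(1+\xi^2)$. Then $U\ge0$ and $1/24\le U(0)\le1/12$, and the derivatives of $U$ of orders $2,3,4$ are bounded. For even $T\ge2$ and $y\in\mathbb R^{2T}$, with $y_0=1$, let

$$V(y)=\sum_{i=1}^{2T}\big[\tfrac12(y_i-y_{i-1})^2+U(y_i)\big].$$

For an integer $K\ge1$ and $u\in\mathbb R^{3K}$, put

$$a(u)=K^{-1/2}\sum_{l\le K}u_l,\qquad b(u)=K^{-1/2}\sum_{l>2K}u_l,\qquad(Du)_l=u_{l+1}-u_l.$$

Then $b(u)-a(u)=\langle\pi,Du\rangle$, where $\pi_l=K^{-1/2}\min\{l,K,3K-l\}$ and $K^2\le\|\pi\|^2\le3K^2$.

Let $x\in\mathbb R^{3KT}$ consist of $T$ such blocks $u$, and let $Px\in\mathbb R^{2T}$ list their pairs $(a(u),b(u))$ in order. Define

$$f(x)=V(Px)+Q(x),\qquad Q(x)=\tfrac12\sum_{\text{blocks}}\big(\|\pi\|^2\|Du\|^2-\langle\pi,Du\rangle^2\big)\ge0. \tag{3.1}$$

The rows of $P$ are orthonormal. Hence $\|\nabla^2f\|\le CK^2$ and $\|D^3f\|\le C$, and the $(s-s')$-Hölder constant of $D^{s'}f$ is at most $C$. Also $f(0)\le T$.

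**Lemma 3.1:** There is an absolute constant $c_1>0$ such that $\|\nabla f(x)\|\le c_1$ implies $f(x)\le T/60$.

**Proof:** Let $\eta=1/150$. We first show that $\|\nabla V(y)\|\le\eta^2/8$ implies $|y_i-1|\le1/30$ for all $i$. Note that $U'(\xi)(\xi-1)\ge0$, and that $|U'(\xi)|\ge\eta$ when $|\xi|\ge1/2$ and $|\xi-1|\ge1/30$. With $d_i=y_i-y_{i-1}$ and $d_{2T+1}=0$, we have

$$d_{i+1}=d_i+U'(y_i)-\partial_iV(y). \tag{3.2}$$

If the largest $y_i$ exceeded $31/30$, then $d_i\ge0\ge d_{i+1}$ would give $\partial_iV\ge\eta$, which is impossible.

Suppose next that $i$ is the first index with $y_i<29/30$, so that $d_i<0$. Either $y_i\ge1/2$ and $U'(y_i)\le-\eta$, or $y_i<1/2$ and $d_i\le-\eta$. In both cases $d_{i+1}\le-\eta+\eta^2/8$.

As long as the subsequent differences are at most $-\eta/2$, no more than $2/\eta+1$ of the subsequent $y_l$ lie in $(-1/2,1/2)$. By (3.2), each of these raises the difference by at most $\eta^2/8$, and the others do not raise it. Since $(2/\eta+2)\eta^2/8\le\eta/2$, induction gives $d_{2T+1}\le-\eta/2$, a contradiction. Thus $|y_i-1|\le1/30$ for all $i$, and consequently $V(y)\le T/150$.

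Now let $Z$ be the null space of $Q$. It is defined by $Du\in\mathbb R\pi$ in every block, and has dimension $2T$. Each block satisfies

$$\|u\|\le\sqrt3\,|a(u)|+3K\|Du\|\le\sqrt3\,|a(u)|+3\|\pi\|\|Du\|. \tag{3.3}$$

On $Z$ we have $\|\pi\|\|Du\|=|b(u)-a(u)|$. Hence $P$ maps $Z$ onto $\mathbb R^{2T}$, with an inverse of norm at most $C$. Since $\nabla Q(x)\perp Z$, it follows that $\|\nabla V(Px)\|\le C\|\nabla f(x)\|$.

Write $x=x'+x''$ with $x'\in Z$ and $Px''=0$. Then $\langle\nabla f(x),x''\rangle=2Q(x)$, while (3.3) gives $\|x''\|^2\le18Q(x)$. Thus $Q(x)\le\frac92\|\nabla f(x)\|^2$. For small $c_1$ we conclude that $f(x)\le T/150+T/100=T/60$. □

**Theorem 3.1:** Let $s\in(2,4]$ and $\Delta,L,M>0$. There are $G,\bar\mu,\bar\sigma>0$ with the following property. For all $\mu\in(0,\bar\mu]$, all $\sigma\in(0,\bar\sigma]$ and every deterministic method, there is a $C^\infty$ system, with $m\le2$ and some dimension $n$, such that:

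a) Assumption 2.2 holds with $z_0=0$, $\gamma=0$ and $X=X_\Delta$;

b) before evaluating any feasible point, the method makes at least

$$c\big(\Delta L^{1/2}M^{1/(2s-2)}\mu^{-\kappa}+\log\log(1/\sigma)\big) \tag{3.4}$$

evaluations.

**Proof:** It suffices to give one example for each term.

For the first, let $r=C(\mu/M)^{1/(s-1)}$, $\lambda=\mu r/c_1$ and $K=\lfloor c(Lr/\mu)^{1/2}\rfloor$. Let $T$ be the largest even integer not exceeding $\Delta/\lambda$. For small $\mu$ we have $K\ge1$ and $T\ge\max\{2,\Delta/(2\lambda)\}$. Put $N=KT/2$, $n=3KT+N$ and

$$g(x)=\lambda\big[f(Y^\top x/r)-T/30\big],$$

where the $n\times3KT$ matrix $Y$ has orthonormal columns, to be chosen below.

For suitable absolute constants in $r$ and $K$, the bounds $L$ and $M$ hold everywhere. Also $g(0)\le\Delta$ and $g\ge-\Delta$. Since $\|\nabla g\|^2\le2L(g-\inf g)$, we have $\|\nabla g\|\le\sqrt{6L\Delta}+L$ on $X_\Delta$. If $s>3$, then $\|D^3g\|\le C\mu/r^2\le CM^{2/(s-1)}$. Thus $G$ can be chosen independently of $\mu$. By Lemma 3.1, $\|\nabla g(x)\|<\mu$ implies $g(x)\le-\lambda T/60\le-\Delta/120$. Hence a) holds for $\sigma\le\min\{1/16,\Delta/120\}$.

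Divide each block into $K+2$ consecutive groups: its first third, its $K$ middle coordinates taken singly, and its last third. In (3.1) the terms $(b(u)-a(u))^2$ cancel. What remains is a sum of terms, each involving one group or two adjacent groups. Each term has zero gradient at zero, except $\frac12(y_1-1)^2$, which involves only the first group. Therefore, at a point supported in the first $i-1$ groups, $\nabla f$ is supported in the first $i$.

When the method proposes its $i$th point $x_i$, choose the columns of $Y$ for group $i$ orthogonal to the earlier columns and to $x_1,\ldots,x_i$. After $N$ points, choose the remaining columns orthogonal to all of these vectors. Then $Y^\top x_i$ is supported in the first $i-1$ groups, and the $i$th answer depends only on columns already chosen. The construction is thus consistent.

For $i\le N$ the last $T/2$ blocks of $Y^\top x_i$ vanish. Hence $f(Y^\top x_i/r)\ge TU(0)\ge T/24$, and $g(x_i)>0$. Finally,

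$$N\ge c\Delta L^{1/2}\mu^{-3/2}r^{-1/2}\ge c\Delta L^{1/2}M^{1/(2s-2)}\mu^{-\kappa}.$$

For the second term we use an adversary of the kind familiar in root finding [17]. Let $n=1$, $g^1=q-\sigma$ and $g^2=-q-\sigma$, starting with $q(x)=x-\Delta/2$. Fix a $C^\infty$ function $\theta$ supported in $(-1,1)$ with $\theta(0)=1$. Let $w_0\le1/3$ be positive, and put $w_{i+1}=w_i^6$.

We arrange that, after $i$ evaluations, the zero $\zeta$ of $q$ is at distance at least $w_i$ from all points evaluated. If the next point is within $w_{i+1}$ of $\zeta$, we add $w_i^5\theta((x-\zeta)/w_i)$ to $q$ before answering. This changes no earlier answer.

The sum of all the additions, and its first four derivatives, are $O(w_0)$. Choose $w_0$ so that they are at most $\min\{1/2,\Delta/2,L,M/2\}$. Then $1/2\le q'\le3/2$, and an addition moves the zero by a distance between $\frac23w_i^5$ and $2w_i^5$. The required separation therefore persists.

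Since $I_0(x)$ is a singleton wherever $\psi(x)>-\sigma$, a) holds for $G\ge2$ and $\mu\le1/2$. After $N$ evaluations, $|q|\ge\frac12w_0^{6^N}$ at every point evaluated. For small $\sigma$, this exceeds $\sigma$ whenever $N\le c\log\log(1/\sigma)$. □

For $s<4$, with the other constants fixed and $\mu,\sigma$ small, (2.17) and (3.4) agree up to an absolute factor. This includes the case $s=3$, $\gamma=0$ considered in [1]. For $s=4$ and $\gamma=0$ they agree up to a factor independent of $n$, $\mu$ and $\sigma$. For $s=4$ and $\gamma>0$, a gap of order $\log^{1/3}(1/\mu)$ remains.
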